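# Random Slicing Recovers Location, Scale, and Only an O(1/k) Share of the Remaining Transport Cost

Claude

*Autonomous unpublished manuscript*

## Abstract

Subspace–slicing certificates for partial identification bound the transport cost on a $k$-dimensional residual space from below by $k\,\mathrm{SW}_2^2$. We ask which part of the cost this term recovers. The squared Wasserstein distance splits into a location–scale part, determined by the two means and total variances, and a shape part. Slicing recovers the first part in full. We prove that it recovers at most a fraction $C/\kappa$ of the second, up to an exponentially small remainder, where $\kappa$ is total variance divided by the Poincaré constant. The order $1/\kappa$ is sharp, and the transport map need not be regular. For isotropic log-concave laws, the classical inequality $\mathrm{SW}_2\le W_2/\sqrt k$ improves to $\mathrm{SW}_2\le CW_2/k+Ce^{-c\sqrt k}$. The remainder is necessary in general but disappears for well-conditioned log-concave laws, for which we prove a sliced Poincaré–Korn inequality with constant $1-O(1/k)$. As an application, we determine the gap of the optimized certificate for product laws of large effective dimension.

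## 1 Introduction

Many causal estimands depend on the joint law of two potential outcomes, of which only the marginals are identified. For the mean squared treatment effect, the sharp lower endpoint is a squared Wasserstein distance, which is hard to estimate in high dimension.

Wang, Zhang and Gao (2026) replace this endpoint by their conditioned subspace–slicing (CSS) certificate. It solves the transport problem on a small subspace and adds $k\,\mathrm{SW}_2^2$ on the $k$-dimensional complement. Under a product structure, its loss is at most the residual deficit $\mathsf{Def}_k=W_2^2-k\,\mathrm{SW}_2^2$. They show that the deficit is small when the residual Brenier map is regular and nearly isotropic.

An exactly isotropic map is a translation combined with a dilation. Its cost can be read from the means and total variances, with no slicing at all. This raises a question: *how much of the remaining cost does the sliced term recover?*

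We show that the share is at most of order one over the effective dimension. The bound is relative, so it also applies when the transport is very close to isotropic. Our contributions are as follows.

- For any two laws satisfying a Poincaré inequality, the deficit equals the shape cost up to a factor $1-O(1/\kappa)$ and an exponentially small remainder. The order $1/\kappa$ cannot be improved, and the remainder cannot be dropped.
- For well-conditioned log-concave laws we remove the remainder, by proving a sliced Poincaré–Korn inequality for all bi-Lipschitz images of a Gaussian.
- We bound the gap of the optimized CSS certificate from below by the tail eigenvalues of a dilation-corrected displacement matrix, with a matching upper bound for product laws.

**Organization.** Section 2 introduces the decomposition of the cost. Section 3 states the results, and Section 4 gives examples showing their sharpness. Appendix A contains the proofs.

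### 1.1 Literature Review and Positioning

**The sliced deficit.** The inequality $k\,\mathrm{SW}_2^2\le W_2^2$ appears in Bonnotte (2013). Wang et al. (2026, Theorem 3.4) bound the relative deficit from above by the square root of an anisotropy index.

The closest work to ours is Han (2026). For an absolutely continuous source, Han proves that the deficit vanishes exactly when the Brenier map has the form $\tau x+b$. Han also introduces the sliced Poincaré–Korn constant, computes it for the isotropic Gaussian, and bounds it for bounded perturbations of that law. The resulting stability estimate depends on this constant and on a Lipschitz scale of the projected transports. Anisotropic Gaussians show there that a Poincaré inequality alone gives no uniform bound.

Our results show that a large effective dimension overcomes this obstruction. They give stability with a constant tending to the optimal value $1$, for laws far from Gaussian, and without assumptions on the projected transports.

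**Random projections.** Most one-dimensional marginals of a high-dimensional law with concentrated norm are nearly Gaussian (Sudakov, 1978; Diaconis and Freedman, 1984; Bobkov et al., 2023). Building on Reeves (2017), Nadjahi et al. (2021) proposed the location–scale formula below as an approximation of $\mathrm{SW}_2$, with additive error $O(k^{-1/8})$ under weak dependence. For isotropic log-concave laws, Hu (2026) obtains the optimal averaged $W_1$ rate $1/k$ of Gaussian approximation.

These estimates compare each law separately with a Gaussian. They do not shrink as the two laws approach each other, and so do not control the recovered share. Our proofs borrow the use of independent copies from this literature, and Taylor expansion in the Gram matrix from El Karoui (2010).

**Other comparisons.** Niles-Weed and Shkrob (2026) and Zighem (2026) study the reverse problem of bounding $W_p$ by powers of sliced distances. Park and Slepčev (2023) show that $\sqrt k\,\mathrm{SW}_2$ behaves like $W_2$ near discrete measures. Nguyen (2026) optimizes the slicing measure and obtains a lower bound that is exact for Gaussians. The limitation proved here concerns uniformly random directions.

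## 2 Preliminaries

We write $|x|$ and $x\cdot y$ for the Euclidean norm and inner product. All laws have finite second moments and are not point masses. The constants $C,c>0$ are universal unless stated otherwise.

**Sliced Wasserstein distance.** For $X\sim\alpha$ on $\mathbb R^k$, let $\alpha_g$ be the law of $g\cdot X$. The quantity $\mathrm{SW}_2^2(\alpha,\beta)$ is the average of $W_2^2(\alpha_\theta,\beta_\theta)$ over uniform $\theta\in\mathbb S^{k-1}$. By homogeneity,
$$k\,\mathrm{SW}_2^2(\alpha,\beta)=\mathbb E_g W_2^2(\alpha_g,\beta_g),\qquad g\sim\mathcal N(0,I_k).$$

**Location, scale and shape.** Let $m_\alpha$ be the mean of $\alpha$, and let $\sigma_\alpha^2=\operatorname{tr}\operatorname{Cov}(\alpha)$. The *standardized* law $\tilde\alpha$ is the law of $(X-m_\alpha)/\sigma_\alpha$. Define
$$\mathsf{LS}(\alpha,\beta)=|m_\alpha-m_\beta|^2+(\sigma_\alpha-\sigma_\beta)^2,\qquad \mathsf{Sh}(\alpha,\beta)=W_2^2(\alpha,\beta)-\mathsf{LS}(\alpha,\beta).$$

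**Lemma 2.1 (Standardization).** For an optimal coupling $(X,Y)$ of $\alpha$ and $\beta$,
$$\mathsf{Sh}=\sigma_\alpha\sigma_\beta W_2^2(\tilde\alpha,\tilde\beta)=\min_{\tau>0,\ b\in\mathbb R^k}\tau^{-1}\mathbb E|Y-\tau X-b|^2,$$
$$k\,\mathrm{SW}_2^2(\alpha,\beta)=\mathsf{LS}+\sigma_\alpha\sigma_\beta\,k\,\mathrm{SW}_2^2(\tilde\alpha,\tilde\beta).$$
In particular, $0\le\mathsf{Def}_k\le\mathsf{Sh}$.

**Effective dimension.** The Poincaré constant $C_P(\alpha)$ is the least constant such that $\operatorname{Var}_\alpha h\le C_P(\alpha)\int|\nabla h|^2d\alpha$ for all smooth Lipschitz $h$. Put
$$\kappa(\alpha)=\sigma_\alpha^2/C_P(\alpha).$$
This quantity is invariant under translations and dilations. It is at most $k$, because $\operatorname{Cov}(\alpha)\preceq C_P(\alpha)I$.

The Kannan–Lovász–Simonovits theorem states that $C_P\le C$ for every log-concave law that is isotropic, meaning centered with identity covariance (Bizeul et al., 2026; Balasubramanian and Kasiviswanathan, 2026). For such laws $\kappa\ge ck$. We use this theorem only in (2) below.

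## 3 Theoretical Analysis: What Slicing Recovers

### 3.1 A Sharp Bound on the Recovered Share

**Theorem 3.1 (Recovered share of the shape cost).** Let $\alpha,\beta$ be laws on $\mathbb R^k$ with $\kappa=\min\{\kappa(\alpha),\kappa(\beta)\}>0$. Then
$$0\le k\,\mathrm{SW}_2^2(\alpha,\beta)-\mathsf{LS}(\alpha,\beta)\le\frac C\kappa\,\mathsf{Sh}(\alpha,\beta)+C\sigma_\alpha\sigma_\beta e^{-c\sqrt\kappa}.\tag{1}$$
Equivalently,
$$\Big(1-\frac C\kappa\Big)\mathsf{Sh}-C\sigma_\alpha\sigma_\beta e^{-c\sqrt\kappa}\le\mathsf{Def}_k\le\mathsf{Sh}.$$

The theorem requires neither densities nor log-concavity, and the ambient dimension does not enter its constants. For isotropic log-concave $\alpha$ and $\beta$ it gives
$$\mathrm{SW}_2(\alpha,\beta)\le\frac Ck\,W_2(\alpha,\beta)+Ce^{-c\sqrt k}.\tag{2}$$

It also covers the regular residual model of Wang et al. There the source is whitened and $a$-strongly log-concave, and the Jacobian of the Brenier map lies between $mI$ and $LI$. Hence $\kappa\ge a(m/L)^2k$. In that model the sliced term is near-tight essentially only when $\mathsf{LS}$ is already near-tight.

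The proof moves between the standardized laws along a path whose velocity is orthogonal to translations and dilations. This orthogonality cancels the leading terms of the projected flux. A local limit estimate then converts the flux bound into a transport bound.

### 3.2 Removing the Remainder

**Theorem 3.2 (Well-conditioned laws).** Let $\alpha$ have density $e^{-H}$ on $\mathbb R^k$, with $aI\preceq\nabla^2H\preceq KaI$. Let $\beta=(\nabla\psi)_\#\alpha$, with $mI\preceq\nabla^2\psi\preceq KmI$ in the distributional sense. Here $a,m>0$. Then
$$\Big(1-\frac{C_K}k\Big)\mathsf{Sh}(\alpha,\beta)\le\mathsf{Def}_k(\alpha,\beta)\le\mathsf{Sh}(\alpha,\beta),$$
where $C_K$ depends only on $K$.

Caffarelli's (2000) theorem states that the Brenier map from $e^{-H_0}$ to $e^{-H_1}$ is $\sqrt{b_0/a_1}$-Lipschitz whenever $\nabla^2H_0\preceq b_0I$ and $\nabla^2H_1\succeq a_1I$. The condition on $\psi$ is therefore automatic when both potentials satisfy two-sided Hessian bounds with ratio $K$.

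Theorem 3.2 follows from an inequality for vector fields. We call a bijection $L$-bi-Lipschitz if both it and its inverse are $L$-Lipschitz.

**Theorem 3.3 (Sliced Poincaré–Korn inequality).** Let $G\sim\mathcal N(0,I_k/k)$, and let $\Phi$ be an $L$-bi-Lipschitz bijection of $\mathbb R^k$ such that $X=\Phi(G)$ is standardized. For every square-integrable field $w=w(X)$,
$$k\,\mathbb E_\theta\,\mathbb E\operatorname{Var}(\theta\cdot w\mid\theta\cdot X)\ge\Big(1-\frac{C_L}k\Big)\min_{\tau\in\mathbb R,\ b\in\mathbb R^k}\mathbb E|w-\tau X-b|^2,$$
where $C_L$ depends only on $L$.

The reverse inequality always holds with constant $1$. The theorem thus determines Han's constant asymptotically on this class, and it does not require $w$ to be a gradient.

### 3.3 Application to Causal Partial Identification

Fix a covariate stratum, and let $\mu_0,\mu_1$ be the two conditional outcome laws on $\mathbb R^d$. For a subspace $V$ of dimension $r$ and $k=d-r$, the CSS objective and certificate are
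$$\mathcal L(V)=W_2^2(\mu_0^V,\mu_1^V)+k\,\mathrm{SW}_2^2(\mu_0^{V^\perp},\mu_1^{V^\perp}),\qquad \mathrm{LB}^\star=\sup_V\mathcal L(V).$$
Superscripts denote orthogonal projections.

Replacing the sliced term by the residual $\mathsf{LS}$ gives a valid certificate that needs no Monte Carlo step, and (1) bounds the loss. Moreover, $\mathsf{LS}$ is at most the mean–covariance bound of Gelbrich (1990). So (1) also limits how far slicing can improve on second-moment information.

The next result accounts for the optimization over $V$. For an optimal coupling $(X_0,X_1)$ of $\mu_0$ and $\mu_1$, define
$$M_\tau=\tau^{-1}\operatorname{Cov}(X_1-\tau X_0),\qquad \mathcal T_r=\inf_{\tau>0}\sum_{i>r}\lambda_i(M_\tau),$$
with the eigenvalues in decreasing order.

**Theorem 3.4 (Gap of the optimized certificate).** If $\kappa=\min\{\kappa(\mu_0),\kappa(\mu_1)\}>r$, then
$$W_2^2(\mu_0,\mu_1)-\mathrm{LB}^\star\ge\Big(1-\frac C{\kappa-r}\Big)\mathcal T_r-C\sigma_{\mu_0}\sigma_{\mu_1}e^{-c\sqrt{\kappa-r}}.$$
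If both laws are products in a common orthonormal basis, and $(X_0,X_1)$ is the product of the monotone couplings, then also $W_2^2(\mu_0,\mu_1)-\mathrm{LB}^\star\le\mathcal T_r$.

When $\kappa-r$ is large, a small gap therefore forces the transport to be close to a translation and a dilation outside $r$ directions. For product laws, the best directions to keep are those that depart most from the common dilation. They need not carry the most transport energy.

## 4 Examples

### 4.1 Sharpness

Write $\mathsf F=(k\,\mathrm{SW}_2^2-\mathsf{LS})/\mathsf{Sh}\in[0,1]$ for the recovered share.

**Proposition 4.1.** Let $k\ge2$.

1. For each $2\le n\le k$, there are Gaussian pairs on $\mathbb R^k$ with $\kappa\to n$ and $\mathsf F\to2/(n+2)$.
2. There are pairs with $\kappa\ge k/3$ and $\mathsf F\to1$, in which $\alpha$ is a standard Gaussian conditioned on a convex cone and $\frac12I\preceq\nabla^2\psi\preceq\frac32I$.

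Part 1 shows that the orders $1/\kappa$ and $1/k$ in Theorems 3.1 and 3.2 are sharp. Part 2 shows that (1) needs a remainder, even for a strongly log-concave source and a bi-Lipschitz Brenier map.

### 4.2 The Best Subspace Can Carry No Effect

Take $\mu_0=\mathcal N(0,I_d)$ and $\mu_1=\mathcal N(0,B^2)$, with $B=\operatorname{diag}(4,3,\dots,3,1)$ and $r=1$. The displacement matrix is $(B-I)^2=\operatorname{diag}(9,4,\dots,4,0)$. The spiked model of Wang et al. therefore holds with signal direction $e_1$.

For a coordinate subspace $V$, the residual shape cost is $2\big[(k\sum b_i^2)^{1/2}-\sum b_i\big]$, where the sums run over the residual diagonal entries of $B$. By Theorem 3.2, as $d\to\infty$ the gap $W_2^2-\mathcal L(V)$ tends to $4/3$ for $V=\operatorname{span}(e_1)$ and to $1/3$ for $V=\operatorname{span}(e_d)$. Since $\mathcal T_1\to1/3$, the direction with zero displacement is asymptotically optimal.

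## 5 Conclusion

When the effective dimension is large, the scaled sliced term measures a difference of means and a difference of total scales. The rest of the transport cost is lost almost entirely, and the order of the recovered share is sharp. Our results concern population quantities and say nothing when $\kappa$ is bounded. We do not know whether the exponent $\sqrt\kappa$ in the remainder is optimal.

## Appendix A. Proofs

Let $N$ be a standard normal variable independent of everything else. Let $\varphi$ and $\varphi_\varepsilon$ be the densities of $N$ and $\varepsilon N$. The symbol $\mathbb E_g$ integrates over $g$, while $\mathbb E$ and $\|\cdot\|_p$ integrate over the other variables at fixed $g$. Primes on random variables denote independent copies.

### A.1 Auxiliary Identities

*Proof of Lemma 2.1.* For every coupling, with $\tilde X,\tilde Y$ the standardized vectors,
$$\mathbb E|X-Y|^2=|m_\alpha-m_\beta|^2+\sigma_\alpha^2+\sigma_\beta^2-2\sigma_\alpha\sigma_\beta\,\mathbb E\,\tilde X\cdot\tilde Y=\mathsf{LS}+\sigma_\alpha\sigma_\beta\,\mathbb E|\tilde X-\tilde Y|^2.$$
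Minimizing over couplings gives the first equality. The second follows by minimizing $\sigma_\beta^2/\tau+\tau\sigma_\alpha^2-2\sigma_\alpha\sigma_\beta\,\mathbb E\,\tilde X\cdot\tilde Y$ over $\tau$.

For the sliced identity, expand $W_2^2(\alpha_g,\beta_g)$ in the same way. Then average over $g$, using $\mathbb E_g\mathbb E(g\cdot\tilde X)^2=\mathbb E_g\mathbb E(g\cdot\tilde Y)^2=1$. Finally, projecting an optimal coupling gives $\mathsf{Def}_k\ge0$. ∎

**Admissible pairs.** For small $\delta>0$, call a pair $(X,v)$ of random vectors *$\delta$-admissible* if
$$\mathbb Ev=0,\qquad\mathbb E\,X\cdot v=0,\qquad\mathbb E|v|^2=1,\tag{3}$$
$$\sup_{|u|=1}\|u\cdot X\|_p+\big\||X|^2-1\big\|_p\le C_0p\delta\qquad(2\le p\le1/\delta).\tag{4}$$
Here $C_0$ is the universal constant produced by Lemma A.1 below. Put
$$\xi=\big||X|^2-1\big|+\big||X'|^2-1\big|+|X\cdot X'|.$$
For $p$ in the same range and $0<\eta\le1$, condition (4) gives
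$$\||X|\|_p\le C,\qquad\|\xi\|_p\le Cp\delta,\qquad\mathbb P(\xi>\eta)\le Ce^{-c\eta/\delta}.\tag{5}$$
The last bound is Markov's inequality with $p=c\eta/\delta$.

We also use the following consequence of Cauchy–Schwarz. For a fixed vector $v$ and an event $\mathcal E$ determined by $(g,N)$,
$$\mathbb E_g\mathbb E\big[(g\cdot v)^2\mathbf 1_{\mathcal E}\big]\le\sqrt3\,|v|^2\,\mathbb P(\mathcal E)^{1/2}.\tag{6}$$

**The standardized path.** Let $\alpha\ne\beta$ be standardized, with optimal coupling $(X,Y)$. Comparison with the independent coupling shows that $\mathbb E\,X\cdot Y=\cos\omega$ for some $\omega\in(0,\pi/2]$. Since $W_2(\alpha,\beta)=2\sin(\omega/2)$, we have $\omega\le2W_2(\alpha,\beta)$. Define
$$X_s=\frac{\sin(\omega-s)\,X+\sin(s)\,Y}{\sin\omega},\qquad v_s=\partial_sX_s,\qquad0\le s\le\omega.$$
This is a unit-speed great circle of centered vectors in $L^2$. Hence $(X_s,v_s)$ satisfies (3).

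For $\varepsilon\ge0$, set
$$\mathcal I_\varepsilon(X,v)=\mathbb E_g\big\|\mathbb E[g\cdot v\mid g\cdot X+\varepsilon N]\big\|_2^2.$$
The laws of $g\cdot X_s+\varepsilon N$ solve the continuity equation, with velocity given by the conditional expectation of $g\cdot v_s$. The $W_2$ length of such a curve is at most the time integral of the $L^2$ norm of its velocity (Ambrosio et al., 2008, Theorem 8.3.1). Therefore
$$\sqrt k\,\mathrm{SW}_2(\alpha,\beta)\le2\varepsilon+\Big(\omega\int_0^\omega\mathcal I_\varepsilon(X_s,v_s)\,ds\Big)^{1/2}.\tag{7}$$

**Lemma A.1 (Concentration along the path).** Every standardized, absolutely continuous law with $C_P\le\delta^2$ satisfies (4). If $\alpha$ and $\beta$ are two such laws with positive densities, then every $(X_s,v_s)$ is $\delta$-admissible.

*Proof.* The Poincaré inequality implies
$$\|h-\mathbb Eh\|_p\le Cp\delta\,\||\nabla h|\|_p$$
for $p\ge2$ and locally Lipschitz $h$ (see Milman, 2009). Applying this to $u\cdot x$, then to $|x|$, and then to $|x|^2$ gives the first claim.

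For the second claim, let $\psi$ be the Brenier potential. Because both densities are positive, $\psi$ and its conjugate $\psi^*$ are finite, and hence locally Lipschitz. Almost surely,
$$X\cdot Y=\psi(X)+\psi^*(Y),\qquad\nabla\psi(X)=Y,\qquad\nabla\psi^*(Y)=X.$$
Apply the same inequality to $\psi$ under $\alpha$ and to $\psi^*$ under $\beta$. For $2\le p\le1/\delta$, this gives
$$\|X\cdot Y-\mathbb E\,X\cdot Y\|_p\le Cp\delta\big(\||X|\|_p+\||Y|\|_p\big)\le Cp\delta.$$
Both coefficients in $X_s$ lie in $[0,1]$, and $\mathbb E|X_s|^2=1$. Expanding $u\cdot X_s$ and $|X_s|^2$ now proves (4). ∎

### A.2 The Projected Flux

Fix a $\delta$-admissible pair $(X,v)$ and $0<\varepsilon\le1/10$. Define
$$f_g(t)=\mathbb E\,\varphi_\varepsilon(t-g\cdot X),\qquad q_g(t)=\mathbb E\big[(g\cdot v)\,\varphi_\varepsilon(t-g\cdot X)\big].$$
Then $f_g$ is the density of $g\cdot X+\varepsilon N$, and $\mathcal I_\varepsilon=\mathbb E_g\int q_g^2/f_g$. Also $\mathbb E_gq_g(t)^2=\mathbb ED_t$, where
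$$D_t=\mathbb E_g\big[(g\cdot v)(g\cdot v')\,\varphi_\varepsilon(t-g\cdot X)\,\varphi_\varepsilon(t-g\cdot X')\big].$$

**Lemma A.2 (Flux bound).** For all $t\in\mathbb R$,
$$\mathbb E_gq_g(t)^2\le C\delta^2e^{-0.9t^2}+\mathbb E\big[|D_t|\,\mathbf 1_{\xi>0.01}\big].$$

*Proof. Step 1: expansion in the Gram matrix.* Let $h(a,b,c)$ be the distribution function, evaluated at $(t,t)$, of the centered Gaussian with covariance
$$\Gamma=\begin{pmatrix}a+\varepsilon^2&c\\c&b+\varepsilon^2\end{pmatrix}.$$
Then $D_t$ is the mixed derivative of $h(|x|^2,|x'|^2,x\cdot x')$ at $(X,X')$, taken in the direction $v$ for $x$ and $v'$ for $x'$. By the chain rule,
$$\begin{aligned}D_t={}&4h_{ab}(X\cdot v)(X'\cdot v')+2h_{ac}(X\cdot v)(X\cdot v')+2h_{bc}(X'\cdot v)(X'\cdot v')\\&+h_{cc}(X'\cdot v)(X\cdot v')+h_c\,v\cdot v'.\end{aligned}$$

In terms of spatial derivatives, the heat equation gives $\partial_a=\frac12\partial_1^2$, $\partial_b=\frac12\partial_2^2$ and $\partial_c=\partial_1\partial_2$. So each of the five coefficients, and each of its derivatives, is a constant times a spatial derivative of the Gaussian *density* at $(t,t)$.

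On the convex region $|a-1|+|b-1|+|c|\le0.01$ we have $\|\Gamma-I\|_{\rm op}\le0.02$. On that region, the coefficients and their first two derivatives are therefore bounded by $Ce^{-0.9t^2}$.

Let $F$ be any one of the coefficients, multiplied by $e^{0.9t^2}\mathbf 1_{\xi\le0.01}$. Taylor's theorem gives deterministic numbers $F_i$ with $|F_i|\le C$ such that $|F|\le C$, $|F-F_0|\le C\xi$, and
$$\big|F-F_0-F_1(|X|^2-1)-F_2(|X'|^2-1)-F_3\,X\cdot X'\big|\le C\xi^2.\tag{8}$$
After enlarging $C$, these bounds also hold when $\xi>0.01$.

*Step 2: the five terms.* We show that each term, with its coefficient replaced by $F$, has expectation $O(\delta^2)$. We repeatedly use $\||v||v'|\|_2=1$.

In the first term, the contributions of $F_0,F_1,F_2$ vanish, because $\mathbb E\,X\cdot v=0$. The number $F_3$ multiplies
$$\big|\mathbb E[(X\cdot v)X]\big|^2\le\sup_{|u|=1}\big\||X|\,(u\cdot X)\big\|_2^2\le C\delta^2.$$
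The remainder in (8) contributes at most
$$C\big\|\xi^2|X||X'|\big\|_2\le C\|\xi\|_8^2\,\||X|\|_4^2\le C\delta^2.$$

In the second term, the contribution of $F_0$ vanishes, because $\mathbb Ev'=0$. Write $v'=|v'|u'$, where $u'$ is a unit vector independent of $X$. The rest of the term is at most
$$C\big\|\xi\,|X|\,(X\cdot u')\big\|_2\le C\|\xi\|_6\,\||X|\|_6\,\|X\cdot u'\|_6\le C\delta^2.$$
The third term is symmetric to the second.

The fourth term is at most $C\|X'\cdot v\|_2\,\|X\cdot v'\|_2\le C\delta^2$.

In the fifth term, the contributions of $F_0,F_1,F_2$ vanish, because $\mathbb Ev=0$. The number $F_3$ multiplies
$$\mathbb E[(X\cdot X')(v\cdot v')]=\sum_i\big|\mathbb E[v_iX]\big|^2\le C\delta^2\sum_i\mathbb Ev_i^2=C\delta^2.$$
The remainder contributes at most $C\|\xi\|_4^2\le C\delta^2$. ∎

### A.3 The Projected Density

**Lemma A.3 (Local lower bound).** Fix $A\ge1$ and put $T=\sqrt{A\log(1/\delta)}$. Let $\varepsilon=e^{-c_1/\delta}$, where $c_1>0$ is sufficiently small depending on $A$. For small $\delta$, the set
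$$\mathcal G=\{g:\ f_g\ge\varphi/2\text{ on }[-T,T]\}$$
satisfies $\mathbb P(g\notin\mathcal G)\le C\delta^4$. The constant and the threshold for $\delta$ depend only on $A$ and $c_1$.

*Proof.* Take twelve independent copies $X_1,\dots,X_{12}$ of $X$. Put $\Gamma=(X_i\cdot X_j)_{ij}+\varepsilon^2I$ and $\rho=\|\Gamma-I\|_{\rm op}$. For $S\subset\{1,\dots,12\}$, let $p_{\Gamma_S}$ be the centered Gaussian density whose covariance is the corresponding principal submatrix. Set $p_{\Gamma_\varnothing}=1$.

Let $m\in\{0,1\}$ and $|t|\le T$. Expanding the twelfth power gives
$$\mathbb E_g\big(f_g^{(m)}(t)-\varphi^{(m)}(t)\big)^{12}=\mathbb E\,\Psi(\Gamma),$$
where
$$\Psi(\Gamma)=\sum_S\big(-\varphi^{(m)}(t)\big)^{12-|S|}\Big(\prod_{i\in S}\partial_i^m\Big)p_{\Gamma_S}(t,\dots,t).$$

Suppose that row $i$ of $\Gamma$ equals row $i$ of $I$. Then the terms for $S$ and $S\cup\{i\}$ cancel for every $S\not\ni i$, so $\Psi(\Gamma)=0$. It follows that every monomial in the Taylor expansion of $\Psi$ at $I$ involves all twelve indices. Each matrix entry involves at most two indices, so all terms of degree below six vanish.

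Put $\eta=1/(6A)$. By the heat equation, on $\{\rho\le\eta\}$ the sixth derivatives of $\Psi$ are bounded by
$$CT^{24}e^{6\eta T^2}\varphi(t)^{12}=CT^{24}\delta^{-1}\varphi(t)^{12}.$$
Everywhere, $\Gamma\succeq\varepsilon^2I$ gives $|\Psi(\Gamma)|\le C\varepsilon^{-24}$. By (5), $\mathbb E\rho^6\le C\delta^6$ and $\mathbb P(\rho>\eta)\le Ce^{-c\eta/\delta}$. For small $c_1$, Taylor's theorem therefore yields
$$\mathbb E|\Psi(\Gamma)|\le CT^{24}\delta^5\varphi(t)^{12}+C\varepsilon^{-24}e^{-c\eta/\delta}\le CT^{24}\delta^5\varphi(t)^{12}.$$

Let $u=f_g/\varphi-1$, so that $u'=(f_g'-\varphi')/\varphi+tu$. The Sobolev inequality on unit intervals gives
$$\mathbb E_g\sup_{[-T,T]}|u|^{12}\le C\int_{-T}^T\mathbb E_g\big(|u|^{12}+|u'|^{12}\big)\,dt\le CT^{37}\delta^5\le C\delta^4.$$
Markov's inequality completes the proof. ∎

### A.4 Proof of Theorem 3.1

Convolution with $\mathcal N(0,\eta I)$ raises $C_P$ by at most $\eta$, and the other quantities in (1) are continuous in $W_2$. We may therefore assume that both laws have positive densities. By Lemma 2.1, we may also assume that they are standardized and distinct.

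Put $\delta=\kappa^{-1/2}$. If $\delta$ exceeds a small universal constant, (1) follows from Lemma 2.1. Otherwise take $A=40$ in Lemma A.3, with $c_1$ a small universal constant.

Let $(X,v)$ be any $\delta$-admissible pair, and put $U=g\cdot X+\varepsilon N$. We split $\mathcal I_\varepsilon(X,v)$ into three parts.

*Directions outside $\mathcal G$.* By conditional Jensen, (6) and Lemma A.3, these contribute at most $C\delta^2$.

*Directions in $\mathcal G$, with $|U|\le T$.* We have $|D_t|\le\varepsilon^{-2}|v||v'|$. By Lemma A.2 and (5), this part is at most
$$2\int_{-T}^T\frac{\mathbb E_gq_g^2}{\varphi}\,dt\le C\delta^2+\frac{CT}{\varphi(T)\,\varepsilon^2}\,\mathbb P(\xi>0.01)^{1/2}\le C\delta^2.$$

*The region $|U|>T$.* By conditional Jensen, this part is at most $\mathbb E_g\mathbb E[(g\cdot v)^2\mathbf 1_{|U|>T}]$. Given $(X,v)$ with $|X|\le2$, the variable $U$ is a centered Gaussian with variance at most $5$. So $|U|>T$ has conditional probability at most $2\delta^4$, and (6) applies.

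Adding the three parts gives
$$\mathcal I_\varepsilon(X,v)\le C\delta^2+\mathbb E\big[|v|^2\mathbf 1_{|X|>2}\big].$$

By Lemma A.1, this bound applies along the standardized path. On that path, $\omega|v_s|\le\frac\pi2(|X|+|Y|)$. Cauchy–Schwarz and (5) give
$$\omega^2\,\mathbb E\big[|v_s|^2\mathbf 1_{|X_s|>2}\big]\le Ce^{-c/\delta}.$$
Inserting these estimates into (7), and using $\omega\le2W_2$, we obtain
$$k\,\mathrm{SW}_2^2\le C\delta^2W_2^2+Ce^{-c/\delta}.$$
This is (1) for standardized laws. ∎

### A.5 Proof of Theorem 3.3

Constants in this subsection may depend on $L$, and we may assume that $k$ is large. Subtracting $\tau X+b$ from $w$ does not change the conditional variances. It therefore suffices to prove
$$\mathcal I_0(X,v)\le C/k\qquad\text{for every }v\text{ satisfying (3)}.\tag{9}$$
Put $\delta=L/\sqrt k$. The law of $X$ has $C_P\le\delta^2$, so $(X,v)$ is $\delta$-admissible. Write $U=g\cdot X$, and let $f_g^0$ be its density.

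*Step 1: consequences of the bi-Lipschitz assumption.* Since $\mathbb EX=0$, we have $|\Phi(0)|\le L$. Gaussian concentration and the negative moments of $\chi^2_k$ give
$$\mathbb P(|X|>R)\le e^{-kR^2/(8L^2)}\quad(R\ge4L),\qquad\big\||X-X'|^{-1}\big\|_4\le C.\tag{10}$$

Suppose that $\frac12\sqrt k\le|g|\le2\sqrt k$. Then $U$ is a $2L$-Lipschitz function of a standard Gaussian vector. Gaussian isoperimetry gives
$$f_g^0(t)\ge c\min\{\mathbb P(U<t),\,\mathbb P(U>t)\}\quad\text{for a.e. }t.\tag{11}$$

For $t\ge0$, each half-space $\{\pm g\cdot x>t\}$ contains an open unit ball whose center has norm at most $1+2t/\sqrt k$. Its preimage under $\Phi$ contains a ball of radius $1/L$ with center $z$, where $|z|\le C(1+t/\sqrt k)$. The vector $G$ lies in this ball with probability at least
$$e^{-k|z|^2/2}\,\mathbb P(|G|<1/L)\ge\tfrac12L^{-k}e^{-k|z|^2/2}.$$
Hence, for some $C_1=C_1(L)$,
$$f_g^0(t)\ge e^{-C_1(k+t^2)}\quad\text{for a.e. }t.\tag{12}$$

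We also need the following bound, valid for every $\varepsilon>0$ and $x\ne x'$:
$$\int\mathbb E_g\big[|g\cdot v||g\cdot v'|\,\varphi_\varepsilon(t-g\cdot x)\,\varphi_\varepsilon(t-g\cdot x')\big]\,dt\le\frac{|v||v'|}{|x-x'|}.\tag{13}$$
Indeed, integrating in $t$ produces the weight $\varphi_{\sqrt2\varepsilon}(g\cdot(x-x'))$. The weighted law of $g$ has mass at most $1/|x-x'|$. After normalization it is a centered Gaussian with covariance at most $I$, so Cauchy–Schwarz gives (13).

Fix $R\ge4L$ with $R^2\ge16L^2(2C_1+1)$. Apply Lemma A.3 with $A=9R^2$, and put $T_0=T-2$. Let
$$\mathcal G_0=\mathcal G\cap\{\tfrac12\sqrt k\le|g|\le2\sqrt k\}.$$
By (6), directions outside $\mathcal G_0$ contribute at most $C\delta^2$ to $\mathcal I_0$.

*Step 2: the region $|U|\le T_0$.* For $g\in\mathcal G_0$ and $0\le t\le T_0$,
$$\mathbb P(\pm U>t)\ge\tfrac12\int_{t+1}^{t+2}\varphi-\mathbb P(\varepsilon N\ge1)\ge\tfrac14\varphi(t+2).$$
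By (11), it follows that $f_g^0(t)\ge ce^{-0.6t^2}$ on $[-T_0,T_0]$.

Put $q_g^0(t)=\mathbb E[g\cdot v\mid U=t]\,f_g^0(t)$. Keep $\mathcal G_0$ fixed, and let the smoothing parameter in Lemma A.2 tend to zero. Then $q_g\to q_g^0$ almost everywhere. By Fatou's lemma and (13), the contribution of this region is at most
$$C\int_{-T_0}^{T_0}e^{0.6t^2}\,\mathbb E_g(q_g^0)^2\,dt\le C\delta^2+Ce^{0.6T^2}\,\mathbb E\,\frac{|v||v'|\,\mathbf 1_{\xi>0.01}}{|X-X'|}.$$
By Hölder's inequality, (10) and (5), the last expectation is at most $C\,\mathbb P(\xi>0.01)^{1/4}\le Ce^{-c/\delta}$. The total is at most $C\delta^2$.

*Step 3: the region $|U|>T_0$.* We split $(g\cdot v)\mathbf 1_{|U|>T_0}$ into pieces and bound the conditional expectation of each.

The first piece is supported on $\{|U|>T_0|X|/R\}$. Given $(X,v)$, this event has probability at most $2e^{-T_0^2/(2R^2)}\le2\delta^4$. By (6), the squared norm of this piece, averaged over $g$, is at most $C\delta^2$.

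On the remaining event we have $T_0<|U|\le T_0|X|/R$, which forces $|X|>R$. For $j\ge0$, let $w_j$ be the remaining piece on the shell
$$B_j=\{2^jR<|X|\le2^{j+1}R\}.$$
It vanishes unless $|U|\le2^{j+1}T$.

Let $J_j$ be the density of the measure $\mathbb E[|g\cdot v|\mathbf 1_{B_j};\,U\in dt]$. Fatou's lemma, (13) and (10) give
$$\mathbb E_g\int J_j^2\,dt\le\mathbb E\,\frac{|v||v'|\,\mathbf 1_{B_j}\mathbf 1_{B_j'}}{|X-X'|}\le C\,\mathbb P(B_j)^{1/2}.$$
Using (12), (10) and $4T^2\le k$, we obtain
$$\mathbb E_g\big[\mathbf 1_{\mathcal G_0}\|\mathbb E[w_j\mid U]\|_2^2\big]\le C\exp\Big(C_1(k+4^{j+1}T^2)-\frac{4^jR^2k}{16L^2}\Big)\le Ce^{-4^jk}.$$
The square roots of these bounds sum to at most $Ce^{-k/2}$. The triangle inequality now proves (9). ∎

### A.6 Proof of Theorem 3.2

Standardization preserves the hypotheses with the same $K$, so assume that both laws are standardized and distinct. Define the *distortion* of a bijection as the product of its Lipschitz constant and that of its inverse.

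By Caffarelli's theorem, $X\sim\alpha$ is the image of $G$ under a bijection of distortion at most $\sqrt K$. Every nonzero, nonnegative combination of the identity and $\nabla\psi$ is a bijection of distortion at most $K$. Hence $X_s=\Phi_s(G)$, where $\Phi_s$ has distortion at most $K^{3/2}$.

Since $\mathbb E|X_s-X_s'|^2=2=\mathbb E|G-G'|^2$, the Lipschitz constants of $\Phi_s$ and $\Phi_s^{-1}$ are both at least $1$. Each is therefore at most $K^{3/2}$.

Now (9) gives $\mathcal I_0(X_s,v_s)\le C_K/k$ for all $s$. Taking $\varepsilon=0$ in (7) yields $k\,\mathrm{SW}_2^2\le4C_KW_2^2/k$. Lemma 2.1 completes the proof. ∎

### A.7 Proof of Theorem 3.4

Fix $V$, and let $\alpha,\beta$ be the two residual laws. Projection does not increase $C_P$, and it removes at most $rC_P$ from the total variance. Thus $\kappa(\alpha),\kappa(\beta)\ge\kappa-r$.

The computation in Lemma 2.1, applied to the projected coupling, gives
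$$e(V):=\mathbb E|P_{V^\perp}(X_1-X_0)|^2-\mathsf{LS}(\alpha,\beta)=\min_{\tau>0}\operatorname{tr}(P_{V^\perp}M_\tau).$$
Clearly $e(V)\ge\mathsf{Sh}(\alpha,\beta)$. Ky Fan's principle gives $e(V)\ge\mathcal T_r$.

Since $W_2^2(\mu_0^V,\mu_1^V)\le\mathbb E|P_V(X_1-X_0)|^2$, Theorem 3.1 yields
$$\begin{aligned}W_2^2(\mu_0,\mu_1)-\mathcal L(V)&\ge e(V)-\big(k\,\mathrm{SW}_2^2-\mathsf{LS}\big)(\alpha,\beta)\\&\ge\Big(1-\frac C{\kappa-r}\Big)e(V)-C\sigma_{\mu_0}\sigma_{\mu_1}e^{-c\sqrt{\kappa-r}}.\end{aligned}$$
This proves the lower bound when the factor in parentheses is nonnegative. When it is negative, the claim follows from $\mathcal L(V)\le W_2^2(\mu_0,\mu_1)$.

For product laws, $M_\tau$ is diagonal. Given $\tau$, let $V$ be spanned by the coordinates of its $r$ largest entries. The coupling is optimal on both $V$ and $V^\perp$, so
$$W_2^2(\mu_0,\mu_1)-\mathcal L(V)=\mathsf{Def}_k(\alpha,\beta)\le\mathsf{Sh}(\alpha,\beta)=e(V)\le\sum_{i>r}\lambda_i(M_\tau).$$
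Taking the infimum over $\tau$ gives the upper bound. ∎

### A.8 Proof of Proposition 4.1

*Part 1.* On $\mathbb R^n\subset\mathbb R^k$, take $\alpha=\mathcal N(0,I_n)$ and $\beta=\mathcal N(0,(I_n+\eta S)^2)$, where $S\ne0$ is symmetric and traceless. As $\eta\to0$, we have $\kappa\to n$, $W_2^2=\eta^2\operatorname{tr}S^2$ and $\mathsf{LS}=O(\eta^4)$. With $g\sim\mathcal N(0,I_n)$, dominated convergence gives
$$\frac{k\,\mathrm{SW}_2^2}{\eta^2}=\frac{\mathbb E_g(|g+\eta Sg|-|g|)^2}{\eta^2}\longrightarrow\mathbb E_g\frac{(g\cdot Sg)^2}{|g|^2}=\frac{2\operatorname{tr}S^2}{n+2}.$$

*Part 2.* Fix $k$ and let $M\to\infty$. Let $\alpha$ be the standard Gaussian conditioned on the cone
$$\{(x_1,y)\in\mathbb R\times\mathbb R^{k-1}:\ |y|\le(M-x_1)/\sqrt M\}.$$
Strong log-concavity gives $C_P(\alpha)\le1$, and $\sigma_\alpha^2\to k$.

Put $\ell=1/M$. Let $\chi$ be the continuous function that has slope $1/2$ on $[0,\ell]$, has slope $3/2$ on $[\ell,2\ell]$, and equals the identity elsewhere. Define
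$$\nabla\psi(x_1,y)=\big(M-\chi(M-x_1),\,y\big),\qquad Y=\nabla\psi(X)\sim\beta.$$
Then $\frac12I\preceq\nabla^2\psi\preceq\frac32I$, and $\kappa\ge k/3$ for large $M$.

Write $D=M-X_1$ and $W=W_2(\alpha,\beta)=\|D-\chi(D)\|_2$. On $[0,2\ell]$, the density of $D$ at $u$ is within absolute factors of a constant times $u^{k-1}$. Since $D-\chi(D)=D/2$ on $[0,\ell]$, it follows that
$$\|D\,\mathbf 1_{D\le2\ell}\|_2\le C_kW.$$

Fix $g$ with $g_1\ne0$, and put $\zeta=|g|/(|g_1|\sqrt M)$. The cone constraint gives
$$M-\frac{g\cdot X}{g_1}\ge(1-\zeta)D,\qquad M-\frac{g\cdot Y}{g_1}\le(1+2\zeta)\chi(D).$$
Let $Q$ be the quantile function of $D$. When $\zeta<1$, the quantile functions of the two left-hand sides therefore differ by at least $Q-\chi(Q)-3\zeta Q$. Taking $L^2$ norms over $\{Q\le2\ell\}$ gives
$$W_2(\alpha_g,\beta_g)\ge|g_1|\,(1-3C_k\zeta)\,W.$$
By Fatou's lemma, $k\,\mathrm{SW}_2^2/W^2\to1$.

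Finally, let $p=\mathbb P(D\le2\ell)\le Ce^{-(M-1)^2/2}$. Then $\mathbb E|Y-X|\le\sqrt p\,W$ and $|\sigma_\alpha^2-\sigma_\beta^2|\le CM\sqrt p\,W$. Hence $\mathsf{LS}\le CM^2p\,W^2=o(W^2)$, and so $\mathsf F\to1$. ∎
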